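# Randomized Quasi-Monte Carlo Learning of Linear Kolmogorov Equations as the Time Step Tends to Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Fu and Wang train neural networks for linear Kolmogorov PDEs on Euler–Maruyama paths whose increments come from the coordinates of a scrambled net. Their analysis fixes the number $M$ of time steps, but to solve the PDE itself $M$ must grow with the sample size $n$. We determine how much of the advantage of randomized quasi-Monte Carlo (RQMC) over Monte Carlo (MC) then remains. Under two nondegeneracy conditions, increments from any point set with independently randomized coordinates leave a mean generalization error of at least $c/n$, however $M$ grows. The gain is only a constant factor, and we compute it. If $M^{k-1}\ll n\ll M^k$, a design built from BCH codes removes the first $2k-1$ Wiener chaoses of the label from the variance. For every smooth equation this is optimal among such point sets that are asymptotically never worse than MC. For a Black–Scholes forward it is optimal among all of them. A first-order bias is negligible only if $n\ll M^2$, so with the Euler scheme the limit is three chaoses.

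## 1. Introduction

The solution of a linear Kolmogorov PDE at a fixed time is a regression function. The input is a random initial point, and the label is a function of the endpoint of the diffusion started there. Beck et al. [2] made this the basis of a deep learning algorithm. Xiao, Fu and Wang [1] generate the training data from a scrambled net and prove a uniform quadrature error of order $n^{-1+\epsilon}$ for the loss. For general affine coefficients they use the Euler scheme, with one coordinate of the net for each Brownian increment. Their theorem concerns this discretized problem with $M$ fixed.

Ouyang, Pan and He [3] also obtain the order $n^{-1+\epsilon}$ for Euler integrands. Several papers let the dimension grow. Hoyt and Owen [4] bound the mean dimension of Lipschitz ridge functions. The preprint [5] studies the effective dimension of Euler integrands through Wiener chaos, and reports that RQMC keeps an advantage on fine grids. The preprint [6] studies the Brownian bridge construction, and Ouyang, Dick and Ye [7] give lattice rule bounds that are uniform in $M$ for constant diffusion. We know of no result that determines the best variance attainable with the step-by-step construction of [1].

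In this paper we ask what the best point set can achieve in that algorithm when the error is measured against the PDE. Let $\tau_j$ be the part of the label variance carried by Wiener chaoses of order at least $j$, so that MC has variance $\tau_1/n$. The answer, made precise in Theorems 3.2, 3.3 and 3.5, is a staircase.

| Number of steps | Optimal variance | Euler bias |
|---|---|---|
| $M\gg n$ | $\tau_2/n$ | negligible |
| $n^{1/2}\ll M\ll n$ | $\tau_4/n$ | negligible |
| $n^{1/k}\ll M\ll n^{1/(k-1)}$, $k\ge3$ | $\tau_{2k}/n$ | dominant if of first order |

We also show that scrambled Sobol' points become worse than MC on some polynomials of Brownian motion, and that the RQMC order returns if the increments may depend on the current states.

Our tools have classical sources. Latin hypercubes and randomized orthogonal arrays remove ANOVA terms of low order [8, 9], and the case $k=1$ of our upper bound is essentially Stein's theorem [8]. The lower bounds adapt the positivity argument behind the Rao and Delsarte bounds [10, 11]. Schur products are used for quadrature lower bounds in [12], and BCH codes are used for cubature in [13]. The balance $M\asymp\sqrt n$ for MC is due to Duffie and Glynn [14].

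Section 2 sets up the problem, Section 3 proves the results, and Section 4 concludes. Two technical lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. The learning problem

We rescale time so that $T=1$, and put $h=1/M$. The notation $A\ll B$ means $A/B\to0$. Constants $c,C>0$ may depend on the equation, the test function, the hypothesis class and fixed integers. They never depend on $n$, $M$ or the way the increments are sampled.

**Assumption 2.1.** The drift $\mu$ and the columns $\sigma_1,\dots,\sigma_d$ of the diffusion matrix are smooth, with bounded derivatives of every positive order. The initial function $\varphi$ is smooth, with polynomially growing derivatives.

This is assumed throughout, and covers all cases of [1, Assumption 3.1]. Let $S^x_t$ be the diffusion started at $x$, driven by a Brownian motion $B$, and let $P_t$ be its semigroup. The target is $u=P_1\varphi$ on $[a,b]^d$, and $X$ is uniform on this cube. The Euler scheme is
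$$S_0=x,\qquad S_m=S_{m-1}+h\mu(S_{m-1})+\sqrt h\sum_{r=1}^d\sigma_r(S_{m-1})Z_{m,r},$$
with independent standard normal $Z_{m,r}$. Let $Q$ be its one-step transition operator, $F(x,Z)=\varphi(S_M)$, and $u_M=Q^M\varphi$. By [15], $u_M-u=O(h)$ uniformly on the cube, and there is a constant $\beta$ with
$$\mathbb E(u_M-u)(X)=\beta h+O(h^2).\tag{2.1}$$

Put $D_r=\sigma_r\cdot\nabla$. For $\mathbf r\in\{1,\dots,d\}^j$ and $0\le t_1\le\dots\le t_j\le1$, define
$$g_{\mathbf r,\mathbf t}=P_{t_1}D_{r_1}P_{t_2-t_1}\cdots D_{r_j}P_{1-t_j}\varphi .$$
Iterating Itô's formula shows that these are the kernels of the Wiener chaos expansion of $\varphi(S_1^x)$ [16]. We set
$$\gamma_j(x)=\sum_{\mathbf r}\int_{t_1<\dots<t_j}g_{\mathbf r,\mathbf t}(x)^2\,d\mathbf t,\qquad \tau_j=\sum_{i\ge j}\gamma_i .$$
Thus $\tau_1(x)=\operatorname{Var}\varphi(S_1^x)$.

### 2.2. Randomized quasi-Monte Carlo designs

A design consists of $n$ rows $(x_i,Z_i)$, each distributed as $(X,Z)$. The labels are $y_i=F(x_i,Z_i)$. We call $\alpha=(m,r)$ a column index.

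**Definition 2.1.** A design is a *product design* if, conditionally on some random element $\Theta$:

- each $x_i$ is uniform and each $Z_{i,\alpha}$ is standard normal;
- the block $(x_i)_{i\le n}$ and the $dM$ columns $(Z_{i,\alpha})_{i\le n}$ are mutually independent.

This includes MC, Latin hypercubes, scrambled nets [17], digitally shifted nets and shifted lattices. The generating matrices or vectors may be random, and may be tailored to the equation.

**Definition 2.2.** Put $B^h_{i,t}=\sqrt h\sum_{mh\le t}(Z_{i,m,r})_{r\le d}$. A sequence of designs with $n,M\to\infty$ is *safe* if
$$\limsup\ n\operatorname{Var}\Big(\frac1n\sum_iG(B^h_{i,t_1},\dots,B^h_{i,t_p})\Big)\le\operatorname{Var}G(B_{t_1},\dots,B_{t_p})$$
for every polynomial $G$ and all fixed times $t_1,\dots,t_p$.

For a function $G(x,Z)$, define the seminorm
$$\|G\|_*^2=n\,\mathbb E\Big(\frac1n\sum_iG(x_i,Z_i)\Big)^2\le n\|G\|_2^2 .$$
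For a set $v$ of columns, let $Z^v=\prod_{\alpha\in v}Z_\alpha$. The ANOVA component of $G$ is $G_v=\prod_{\alpha\in v}(I-\mathbb E_\alpha)\prod_{\alpha\notin v}\mathbb E_\alpha G$, where $\mathbb E_\alpha$ integrates out $Z_\alpha$. We use the $n\times n$ matrices
$$K_g(i,i')=\mathbb E[g(x_i)g(x_{i'})\mid\Theta],\qquad \rho_\alpha[p](i,i')=\mathbb E[p(Z_{i,\alpha})p(Z_{i',\alpha})\mid\Theta],$$
and write $\rho_\alpha$ when $p(z)=z$. All operations on these matrices are entrywise. Put
$$\langle H\rangle=\frac1n\,\mathbb E\sum_{i,i'}H(i,i'),$$
so that $\langle1\rangle=n$.

**Lemma 2.1.** For a product design, $\|G\|_*^2=\sum_v\|G_v\|_*^2$ and
$$\Big\|g(x)\prod_{\alpha\in v}p_\alpha(Z_\alpha)\Big\|_*^2=\Big\langle K_g\prod_{\alpha\in v}\rho_\alpha[p_\alpha]\Big\rangle .$$
The right side remains nonnegative if columns are repeated.

*Proof.* Suppose $\alpha\in v\setminus v'$. Conditioning on $\Theta$ and on everything except column $\alpha$ gives $\mathbb E[G_v(x_i,Z_i)G_{v'}(x_{i'},Z_{i'})]=0$. The product formula follows from conditional independence. Its factors are positive semidefinite, so the Schur product theorem gives the last claim. $\square$

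### 2.3. Analysis of the estimation error

Let $\hat f$ minimize $\sum_i(f(x_i)-y_i)^2$ over a class $\mathcal H$. The risk attached to the PDE is $\mathcal L(f)=\mathbb E(f(X)-\varphi(S_1^X))^2$, and the mean generalization error is
$$\mathcal G_n=\mathbb E\big[\mathcal L(\hat f)-\inf_{\mathcal H}\mathcal L\big].$$
The labels influence $\hat f$ only through the quantities
$$\Delta_n(\psi)=\frac1n\sum_i\psi(x_i)\big(y_i-u(x_i)\big).$$
Test functions $\psi$ are always continuous on the cube. For a product design, Lemma 2.1 gives
$$n\,\mathbb E\Delta_n(\psi)^2=\|\psi(u_M-u)\|_*^2+V_n(\psi),\qquad V_n(\psi)=\sum_{v\ne\emptyset}\|\psi F_v\|_*^2 .\tag{2.2}$$
If the increments of different rows are independent, then $V_n(\psi)\to\mathbb E[\psi^2\tau_1(X)]$ as $M\to\infty$.

A design has *net inputs* if $n$ is a power of two and the $x_i$ are the first $n$ points of a fixed scrambled $(t,d)$-sequence in base 2, mapped to the cube. Put $\epsilon_n=(\log n)^d/n$.

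**Lemma 2.2.** Consider any design with net inputs.

(i) Let $\mathcal H$ be the fixed class of swish networks of [1], with the output bias left unconstrained. Then $\mathcal G_n^{1/2}\ge(\mathbb E\Delta_n(1)^2)^{1/2}-C\epsilon_n$.

(ii) Let $\mathcal H$ be spanned by smooth orthonormal functions $\psi_1,\dots,\psi_P$, as when only the last layer is trained. Then
$$\mathcal G_n^{1/2}=(1+O(\epsilon_n))\Big(\sum_p\mathbb E\Delta_n(\psi_p)^2\Big)^{1/2}+O(\epsilon_n).$$

*Proof.* (i) Optimality in the output bias gives $\frac1n\sum_i(\hat f-u)(x_i)=\Delta_n(1)$. The functions $f-u$ have uniformly bounded Hardy–Krause variation. By the Koksma–Hlawka inequality, the mean of $\hat f-u$ over the cube is therefore $\Delta_n(1)+O(\epsilon_n)$. Subtracting this mean from $\hat f$ keeps it in $\mathcal H$ and lowers the risk by the square of the mean.

(ii) The same inequality shows that the empirical Gram matrix is $I+O(\epsilon_n)$ and that $\frac1n\sum_i(\psi_pu)(x_i)=\mathbb E(\psi_pu)(X)+O(\epsilon_n)$, with deterministic constants. Insert both in the normal equations. $\square$

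## 3. Main Results

### 3.1. A lower bound for every product design

A *block* is a set of columns $A=\{(m,r):mh\in I\}$, where $r$ is fixed and $I=(t',t'']\subset[0,1]$. Put $R_A=h\sum_{\alpha\in A}\rho_\alpha$. Then $|R_A|\le1$, and the diagonal entries of $R_A$ equal $h|A|$. Let $e_j$ be the $j$th elementary symmetric polynomial of $(h\rho_\alpha)_{\alpha\in A}$.

**Lemma 3.1.** For every $\varepsilon>0$, we have $|j!\,e_j-R_A^j|\le\varepsilon|R_A|^j+C_\varepsilon h^{j/2}$.

*Proof.* The power sums $\pi_q=\sum_\alpha(h\rho_\alpha)^q$ satisfy $|\pi_q|\le h^{q-1}\le h^{q/2}$ for $q\ge2$. By Newton's identities, $j!\,e_j-R_A^j$ is a fixed linear combination of terms bounded by $|R_A|^ih^{(j-i)/2}$ with $i\le j-2$. Apply Young's inequality. $\square$

A *chain* is a tuple of columns with strictly increasing time steps. For a chain $v$ of length $j$, the component $F_v$ is close to $h^{j/2}$ times a chaos kernel times $Z^v$. These approximation errors can have total variance of order $h$, far more than $1/n$. The next lemma controls them by the correlations of the design itself.

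**Lemma 3.2.** Let $j\ge2k$ and $h\le\delta\le1$. Let $A_1,\dots,A_j$ be blocks with components $\mathbf r$ and intervals of length $\delta$, whose closures contain $t_1\le\dots\le t_j$ respectively. Let $\mathcal V$ be the set of chains in $A_1\times\dots\times A_j$, and put $R_*=\max_l|R_{A_l}|$. For every product design,
$$\sum_{v\in\mathcal V}\big\|\psi F_v-h^{j/2}\psi g_{\mathbf r,\mathbf t}Z^v\big\|_*^2\le C\delta^2\langle R_*^j\rangle+C_\delta\,nh^k,$$
where $C$ does not depend on $\delta$.

*Proof.* Suppose that functions $c_v$ have $C^{d+1}$ norm at most $\lambda$ on a fixed neighbourhood of the cube. We claim that
$$h^j\sum_{v\in\mathcal V}\Big\|\psi c_v\prod_{l}p_l(Z_{v_l})\Big\|_*^2\le C\lambda^2\Big\langle\prod_l\Big|h\sum_{\alpha\in A_l}\rho_\alpha[p_l]\Big|\Big\rangle.\tag{3.1}$$
Multiply $c_v$ by a fixed cutoff and expand it in a real Fourier series on a larger cube. The coefficient at frequency $\xi$ is at most $C\lambda(1+|\xi|)^{-d-1}$, uniformly in $v$. By Minkowski's inequality it suffices to treat $c_v=\lambda\chi$ for a single function $\chi$ with $|\chi|\le1$. By Lemma 2.1, extending the sum to all of $A_1\times\dots\times A_j$ adds only nonnegative terms. The extended sum equals
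$$\lambda^2\Big\langle K_{\psi\chi}\prod_l\Big(h\sum_{\alpha\in A_l}\rho_\alpha[p_l]\Big)\Big\rangle .$$
Since $|K_{\psi\chi}|\le\|\psi\|_\infty^2$, this proves (3.1).

Now apply Lemma A.1 with $J=j+k$. There are at most $M^j$ chains, so the remainders contribute at most $CM^jnh^{j+k}=Cnh^k$.

For $\nu=(1,\dots,1)$, the function $c_{v,\nu}-g_{\mathbf r,\mathbf t}$ has norm $O(\delta)$. By (3.1), these terms contribute at most $C\delta^2\langle R_*^j\rangle$.

If $\nu$ has $i\ge1$ entries larger than one, then $|\nu|-j\ge i$, and (3.1) bounds its contribution by $C\langle h^iR_*^{j-i}\rangle$. Separating the cases $h\le\delta^2R_*$ and $h>\delta^2R_*$ gives $h^iR_*^{j-i}\le\delta^2R_*^j+\delta^{-2j}h^j$. Finally, $\langle h^j\rangle\le nh^k$. $\square$

**Theorem 3.1.** Let $k\ge1$, and suppose that $\mathbb E[(\psi\,P_tD_r^{2k}P_{1-t}\varphi)(X)]\ne0$ for some $r$ and some $t\in[0,1]$. Then every product design satisfies
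$$V_n(\psi)\ge c-CnM^{-k}.$$

*Proof.* Put $g=P_tD_r^{2k}P_{1-t}\varphi$ and $\kappa=\mathbb E(\psi g)(X)$. Take a block $A$ with component $r$, whose interval has length $\delta$ and contains $t$ in its closure. The matrix $K_{\psi g}-\kappa^2$ is a conditional covariance matrix. The Schur product theorem and Lemma 3.1 therefore give
$$\sum_{v\subset A,\ |v|=2k}\|h^k\psi gZ^v\|_*^2\ge\kappa^2\langle e_{2k}\rangle\ge\frac{\kappa^2}{2(2k)!}\langle R_A^{2k}\rangle-Cnh^k .$$
Use $\|U+W\|^2\ge\frac12\|U\|^2-\|W\|^2$ and Lemma 3.2 with all blocks equal to $A$. We obtain
$$V_n(\psi)\ge\Big(\frac{\kappa^2}{4(2k)!}-C\delta^2\Big)\langle R_A^{2k}\rangle-C_\delta nh^k .$$
Fix $\delta$ so small that the bracket is positive. All entries of $R_A^{2k}$ are nonnegative, and its diagonal contributes at least $(\delta/2)^{2k}$ when $h\le\delta/2$. For $h>\delta/2$, the theorem holds after enlarging $C$. $\square$

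### 3.2. The optimal constant

**Theorem 3.2.** Let $k\ge1$, let $n$ run through powers of two, and suppose that $M\to\infty$ and $M^{k-1}\ll n$. There is a safe sequence of product designs with net inputs, independent of $\mu,\sigma,\varphi$, such that for every $\psi$,
$$\limsup V_n(\psi)\le\mathbb E[\psi^2\tau_{2k}(X)].$$

*Proof.* *Construction.* Choose integers $s,L,\ell\to\infty$ so slowly that
$$n':=n2^{-d\ell}\ge2^L(4dMs)^{k-1}.$$
Divide the cube into $2^{d\ell}$ equal dyadic subcubes, called cells. For large $n$, each cell contains exactly $n'$ inputs. The resulting partition of the row indices does not depend on the scramble.

Attach $s$ positions to each column, so that there are $N=dMs$ positions. Let $a_1,\dots,a_N\in\mathbb F_2^{\log_2n'}$ be the random vectors of Lemma B.1. For each class $\mathcal C$ of the partition, choose a uniform random bijection $i\mapsto\omega_i$ onto this vector space, and independent fair signs $\varsigma_{\mathcal C,p}$. Define
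$$\varepsilon_{i,p}=\varsigma_{\mathcal C,p}(-1)^{\omega_i\cdot a_p}\quad(i\in\mathcal C),\qquad Y_{i,\alpha}=s^{-1/2}\sum_{p\text{ attached to }\alpha}\varepsilon_{i,p}.$$
Let $H$ be the distribution function of $Y_{i,\alpha}$, and $\Phi$ the standard normal one. With independent uniform variables $U_{i,\alpha}$, put
$$Z_{i,\alpha}=\Phi^{-1}\big((1-U_{i,\alpha})H(Y_{i,\alpha}-)+U_{i,\alpha}H(Y_{i,\alpha})\big).$$
This is a product design with $\Theta=((a_p),(\omega_i))$. The coupling of $Y_{i,\alpha}$ and $Z_{i,\alpha}$ is monotone and both have variance one. The central limit theorem therefore gives $\|Y_{i,\alpha}-Z_{i,\alpha}\|_2\to0$.

*A variance bound.* Let $G=\sum_{W\ne\emptyset}\hat G(x,W)\prod_{p\in W}\varepsilon_p$. The signs $\varsigma$ make the contributions of different pairs $(\mathcal C,W)$ orthogonal. Fix such a pair, condition on the inputs, and write $z_i=\hat G(x_i,W)$, with mean $\bar z$ over $\mathcal C$. If $\sum_{p\in W}a_p=0$, the signs $\prod_{p\in W}\varepsilon_{i,p}$ agree throughout $\mathcal C$. Otherwise they form a uniformly random balanced assignment. With $\Gamma_w$ as in Lemma B.1, it follows that
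$$\mathbb E\Big(\sum_{i\in\mathcal C}z_i\prod_{p\in W}\varepsilon_{i,p}\Big)^2\le\Gamma_{|W|}\,n'\bar z^2+2\sum_{i\in\mathcal C}(z_i-\bar z)^2 .$$
Hence, for every $G^\circ$ of the same form that is constant in $x$ on each cell,
$$\|G\|_*^2\le\sum_W\Gamma_{|W|}\,\mathbb E\hat G(X,W)^2+2\|G-G^\circ\|_2^2 .\tag{3.2}$$
Taking $G^\circ=0$ gives
$$\|G\|_*\le C\|G\|_2 .\tag{3.3}$$
This extends to every $G(x,\varepsilon,U)$ with mean zero for each $x$, because the residuals $G-\mathbb E[G\mid x,\varepsilon]$ of different rows are conditionally independent and centred.

*Application to the label.* Let $g_v$ be the kernel at the times and components of a chain $v$. Put $F^{[j]}=h^{j/2}\sum_vg_vY^v$, summed over chains of length $j$. This is homogeneous of degree $j$ in the signs, and its variance at $x$ is a Riemann sum for $\gamma_j(x)$. By Lemma A.1 and orthogonality of different chains, $F^{[j]}$ differs from the corresponding sum $\sum_vF_v$ by $o(1)$ in $L^2$. Also $\operatorname{Var}F(x,\cdot)=Q^M(\varphi^2)-u_M^2\to\tau_1$. All these limits are uniform in $x$. Thus, for fixed $J$,
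$$\Big\|\psi\Big(F-u_M-\sum_{j\le J}F^{[j]}\Big)\Big\|_2^2\to\mathbb E[\psi^2\tau_{J+1}(X)].$$
Apply (3.3) to this difference. Apply (3.2) to $G=\psi\sum_{j\le J}F^{[j]}$, where $G^\circ$ is obtained by moving $x$ to the centre of its cell. Then $\|G-G^\circ\|_2\to0$ by uniform continuity, and Lemma B.1 yields
$$\limsup V_n(\psi)^{1/2}\le\mathbb E[\psi^2\tau_{2k}(X)]^{1/2}+C\,\mathbb E[\psi^2\tau_{J+1}(X)]^{1/2}.$$
The constant $C$ does not depend on $J$, so we may let $J\to\infty$.

*Safety.* Expand a polynomial of Definition 2.2 in Hermite polynomials of the $Z_\alpha$. Coefficients of degree $j$ are $O(h^{j/2})$, and only $O(M^{j-1})$ terms of that degree fail to be multilinear. Up to $o(1)$ in $L^2$, the polynomial is therefore multilinear of bounded degree in the $Y_\alpha$. Safety follows from (3.2), (3.3) and $\limsup\Gamma_w\le1$. $\square$

**Theorem 3.3.** Suppose that $n\ll M^k$. Every safe sequence of product designs satisfies, for every equation and every $\psi$,
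$$\liminf V_n(\psi)\ge\mathbb E[\psi^2\tau_{2k}(X)].$$

*Proof.* Fix a block $A$ with interval $(t',t'']$ of length $\delta$. Let
$$G=\delta^k\mathrm{He}_{2k}\big((B^r_{t''}-B^r_{t'})/\sqrt\delta\big),$$
where $\mathrm{He}_{2k}$ is the monic Hermite polynomial. Then $\operatorname{Var}G=(2k)!\,\delta^{2k}$. The ANOVA components of order $2k$ of the discretized $G$ are $(2k)!\,h^kZ^v$ with $v\subset A$. By Lemmas 2.1 and 3.1,
$$n\operatorname{Var}\Big(\frac1n\sum_iG(B_i^h)\Big)\ge(2k)!\,\big((1-\varepsilon)\langle R_A^{2k}\rangle-C_\varepsilon nh^k\big).\tag{3.4}$$
Safety gives $\limsup\langle R_A^{2k}\rangle\le\delta^{2k}$. The diagonal alone contributes $\delta^{2k}+o(1)$. Hence the off-diagonal part of $\langle R_A^{2k}\rangle$ tends to zero, for every fixed block.

Now fix $j\ge2k$ and divide $[0,1]$ into intervals of equal length $\delta$. Take blocks $A_1,\dots,A_j$ on strictly increasing intervals of this division, and let $g=g_{\mathbf r,\mathbf t}$ be as in Lemma 3.2. Every tuple in $A_1\times\dots\times A_j$ is a chain. Since $R_*^j\le\sum_lR_{A_l}^{2k}$, only diagonal entries survive in the limits
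$$\langle R_*^j\rangle\to\delta^j,\qquad\sum_{v\in\mathcal V}\|h^{j/2}\psi gZ^v\|_*^2=\Big\langle K_{\psi g}\prod_lR_{A_l}\Big\rangle\to\delta^j\|\psi g\|_2^2 .$$
Lemma 3.2 and the triangle inequality give
$$\liminf\sum_{v\in\mathcal V}\|\psi F_v\|_*^2\ge\delta^j\big(\|\psi g\|_2-C\delta\big)_+^2 .$$
Sum over the intervals and components, and let $\delta\to0$. The chains of length $j$ contribute at least $\mathbb E[\psi^2\gamma_j(X)]$ to $\liminf V_n(\psi)$. Summing over $j\ge2k$ completes the proof. $\square$

**Remark 3.1.** Sobol' points with nested uniform scrambling are not safe if $n\ll M^k$ for some $k$, whatever the direction numbers. Points $2i$ and $2i+1$ lie in opposite halves of every coordinate, and their later digits are independent. So $\rho_\alpha(2i,2i+1)=-2/\pi$. By (3.4), the ratio of their variance for $\mathrm{He}_{2k}(B_1^1)$ to the MC variance has lower limit at least $1+(2/\pi)^{2k}$. Theorems 3.1, 3.4(i) and 3.5 do not assume safety and apply to these points.

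### 3.3. Applications to linear Kolmogorov PDEs

**Theorem 3.4.** Consider product designs with net inputs.

(i) Let $\mathcal H$ be the network class of Lemma 2.2(i). Suppose that $\beta\ne0$ in (2.1), and that $\mathbb E[P_tD_r^4P_{1-t}\varphi(X)]\ne0$ for some $t,r$. There are $c,n_0,M_0>0$ such that
$$\mathcal G_n\ge c/n\qquad\text{for all }n\ge n_0,\ M\ge M_0 .$$

(ii) Let $\mathcal H$ be as in Lemma 2.2(ii), and put $\Lambda=\sum_p\psi_p^2$. The minimum of $\liminf n\mathcal G_n$ over safe sequences is
$$\mathbb E[\Lambda\tau_4(X)]\quad\text{if }\sqrt n\ll M\ll n,\qquad\qquad\mathbb E[\Lambda\tau_2(X)]\quad\text{if }M\gg n.$$
Independent increments give $\mathbb E[\Lambda\tau_1(X)]$ in both cases.

*Proof.* (i) By (2.1), (2.2) and Theorem 3.1 with $k=2$, for large $M$,
$$\mathbb E\Delta_n(1)^2\ge\tfrac14\beta^2h^2+(c/n-Ch^2)_+\ge c'/n .$$
Apply Lemma 2.2(i).

(ii) The first term of (2.2) is $O(nh^2)=o(1)$. Combine Lemma 2.2(ii) with Theorems 3.2 and 3.3, for $k=2$ and $k=1$ respectively. $\square$

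Each hypothesis in (i) asks that a linear functional of $\varphi$ be nonzero. For an example, take the Black–Scholes forward:
$$d=1,\quad a>0,\quad\mu(x)=\bar\mu x,\quad\sigma(x)=\bar\sigma x,\quad\bar\sigma\ne0,\quad\varphi(x)=x.$$
Its kernels of order $j$ equal $\bar\sigma^je^{\bar\mu}x$, so $\gamma_j(x)=x^2e^{2\bar\mu}\bar\sigma^{2j}/j!$. Also $\beta=-\frac12\bar\mu^2e^{\bar\mu}\mathbb EX$. Both hypotheses hold when $\bar\mu\neq0$. For this equation we can also drop safety and optimize over $M$.

**Theorem 3.5.** Consider the Black–Scholes forward.

(i) If $n\ll M^k$, every sequence of product designs has $\liminf V_n(1)\ge\mathbb E\tau_{2k}(X)$.

(ii) If $\bar\mu>\bar\sigma^2$, then as $n\to\infty$ through powers of two,
$$n\,\inf\mathbb E\Delta_n(1)^2\to\mathbb E\tau_4(X),$$
where the infimum is over all $M$ and all product designs.

*Proof.* Let $A$ consist of all columns. Put $R=R_A$ and $\lambda=\bar\sigma^2/(1+\bar\mu h)^2$, and let $K=K_g$ for $g(x)=x$. The entries of $K$ are positive. Since $F=x\prod_m(1+\bar\mu h+\bar\sigma\sqrt hZ_m)$,
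$$V_n(1)=(1+\bar\mu h)^{2M}\sum_{j\ge1}\lambda^j\langle Ke_j\rangle .$$
Every term is nonnegative, so we may keep only $T_J=\sum_{j=2k}^J\lambda^je_j$.

Taylor's theorem gives $\sum_{j\ge2k}y^j/j!\ge e^{-|y|}y^{2k}/(2k)!$. For fixed large $J$ and small $h$, this and Lemma 3.1 imply
$$T_J\ge cR^{2k}-Ch^k .\tag{3.5}$$
On the diagonal, $e_j=\binom Mjh^j\to1/j!$. Hence, if $\theta\ge0$ and $T_J\ge-\theta$ entrywise,
$$V_n(1)\ge(1+\bar\mu h)^{2M}\Big(\mathbb EX^2\sum_{j=2k}^J\frac{\bar\sigma^{2j}}{j!}-o(1)-\theta\langle K\rangle\Big).\tag{3.6}$$
For (i), take $\theta=Ch^k$, use $\langle K\rangle\le Cn$, and finally let $J\to\infty$.

For (ii), Theorem 3.2 with $k=2$ and $M=\lceil n^{3/4}\rceil$ gives the upper bound. For the lower bound we may assume $M\to\infty$, since $(1+\bar\mu h)^M<e^{\bar\mu}$ for every $M$. Take $k=2$. If $|R|\ge h^{1/4}$, then $T_J\ge0$ for small $h$ by (3.5). Otherwise use
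$$24e_4=R^4-6R^2\pi_2+3\pi_2^2+8R\pi_3-6\pi_4,$$
and Lemma 3.1 for $j\ge5$. They give
$$T_J\ge\frac{\lambda^4}{24}\big((1-Ch^{1/4})R^4-6R^2\pi_2+3\pi_2^2\big)-Ch^{9/4}.$$
Minimizing over $R^2$ and using $0\le\pi_2\le h$ shows that (3.6) holds with $\theta=(\bar\sigma^8/4+o(1))h^2$. The bias term in (2.2) is
$$\big((1+\bar\mu h)^M-e^{\bar\mu}\big)^2\langle K\rangle=e^{2\bar\mu}\big(\bar\mu^4/4+o(1)\big)h^2\langle K\rangle .$$
As $\bar\mu^4>\bar\sigma^8$, it outweighs the term containing $\theta$ in (3.6). Let $J\to\infty$. $\square$

When $\sqrt n\ll M\ll n$, the best variance reduction factor for this equation is $\tau_1/\tau_4$. It equals $(e-1)/(e-8/3)\approx33$ for $\bar\sigma=1$, and about $3.4\times10^4$ for $\bar\sigma=0.3$. Large observed gains are therefore compatible with the MC order of convergence.

### 3.4. Sampling with feedback

We now show that the lower bounds fail without independence between columns. Dependence on the current states is the idea of array-RQMC [18], and balancing in a function space is the idea of kernel thinning [19].

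We use [20, Theorem 1.3]: for vectors $w_i$ of norm at most one in a Euclidean space, a polynomial time algorithm produces random signs for which $\sum_i\varepsilon_iw_i$ is $\sqrt{40}$-subgaussian. In particular, $\mathbb E(\sum_i\varepsilon_iw_i,g)^2\le40\|g\|^2$ for every $g$.

**Theorem 3.6.** There are designs with net inputs such that, for every smooth $\psi$ and every $\epsilon>0$,
$$\mathbb E\Delta_n(\psi)^2\le C_\epsilon\big(n^{-2+\epsilon}+M^{-2}\big).$$
For the classes of Lemma 2.2(ii) and $M\ge n$, they give $\mathcal G_n=O(n^{-2+\epsilon})$.

*Proof.* Extend $\psi$ smoothly with compact support, and put $g_m(x,y)=\psi(x)Q^{M-m}\varphi(y)$. Let $\mathcal K$ be the Hilbert space of functions $g$ with $(1+|x|^2+|y|^2)^{-p}g\in H^{d+2}(\mathbb R^{2d})$. By Appendix A, the $g_m$ are uniformly bounded in $\mathcal K$ for some $p$ that depends only on the equation. The Sobolev embedding gives $|\nabla g(x,y)|\le C(1+|y|)^{2p}\|g\|_{\mathcal K}$ for $x$ in the cube.

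At step $m$, let $S_i$ be the current state of row $i$. Draw independent $\zeta_i\sim N(0,I_d)$ and put
$$S_i^\pm=S_i+h\mu(S_i)\pm\sqrt h\,\sigma(S_i)\zeta_i .$$
Let $w_i\in\mathcal K$ represent the functional $g\mapsto\frac12(g(x_i,S_i^+)-g(x_i,S_i^-))$. Apply the algorithm to the vectors $w_i/\max_{i'}\|w_{i'}\|$, with arbitrary signs if all of them vanish. Multiply all signs by one further fair sign, and use the increments $\varepsilon_i\zeta_i$.

Given the past, each increment is standard normal, so each row has the law of $(X,Z)$. In particular $h^{-1/2}\|w_i\|$ has bounded moments of every order, and $\mathbb E\max_i\|w_i\|^2\le C_\epsilon hn^\epsilon$.

The average $\frac1n\sum_i\psi(x_i)(y_i-u_M(x_i))$ is the sum over $m$ of the martingale differences
$$\frac1n\Big(\sum_i\varepsilon_iw_i,\,g_m\Big)_{\mathcal K}+\frac1n\sum_i\big(H_i-\mathbb E[H_i\mid\text{past}]\big),\qquad H_i=\frac{g_m(x_i,S_i^+)+g_m(x_i,S_i^-)}2 .$$
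The first part has mean square at most $C_\epsilon hn^{-2+\epsilon}$. The $H_i$ are conditionally independent, and Taylor's formula gives $\|H_i-g_m(x_i,S_i+h\mu(S_i))\|_2\le Ch$. So the second part has mean square at most $Ch^2/n$. Summing over $m$ and adding the bias gives $C_\epsilon(n^{-2+\epsilon}+h/n+h^2)$. Finally, $h/n\le n^{-2}+h^2$. $\square$

## 4. Conclusion

When the Euler scheme is driven step by step by a product design, and the two nondegeneracy conditions hold, RQMC improves the constant in the error for the PDE but not its order. The range $\sqrt n\ll M\ll n$ makes the bias negligible and allows three Wiener chaoses to be removed. Refining the grid to $M\gg n$ leaves only one.

The lower bounds concern mean square error. They do not cover Brownian bridge or principal component constructions, or exact simulation in the heat and Black–Scholes cases of [1]. Theorem 3.6 counts training samples and does not claim a saving in running time. The optimal constants at the transitions $n\asymp M^k$ remain open, as do those for general equations without safety.

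## Appendix A. Expansion of the Euler label

Call a family of smooth functions *tame* if its derivatives of each order obey a common polynomial bound. For operators, write $A_h=O(h^q)$ if the operators $h^{-q}A_h$ send tame families to tame families.

Under Assumption 2.1, the diffusion, the Euler scheme and their derivatives in $x$ have moments of all orders that grow polynomially in $x$, uniformly in time and $h$. These are the standard estimates underlying [15]. By the chain rule, $P_t$ and $Q^m$ preserve tameness uniformly in $t\le1$ and $m\le M$. Itô's and Taylor's formulas show that $P_h$ and $Q$ both equal $I+h\mathcal A+O(h^2)$, where $\mathcal A$ is the generator. Telescoping gives $Q^m=P_{mh}+O(h)$. Also $P_{t+\delta}=P_t+O(\delta)$, so $g_{\mathbf r,\mathbf t}$ is Lipschitz in $\mathbf t$ in every $C^q$ norm on compact sets.

**Lemma A.1.** Let $v$ be a chain of length $j$, let $J>j$, and put $p_q(z)=z^q-\mathbb EZ_\alpha^q$. Then
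$$F_v=\sum_{\nu\in\{1,2,\dots\}^j,\ |\nu|<J}h^{|\nu|/2}c_{v,\nu}(x)\prod_{l=1}^jp_{\nu_l}(Z_{v_l})+E_v,\qquad\sup_{x\in[a,b]^d}\|E_v(x,\cdot)\|_2\le Ch^{J/2}.$$
The families $\{c_{v,\nu}\}$ and $\{h^{-1}(c_{v,(1,\dots,1)}-g_v)\}$ are tame, where $g_v$ is the kernel at the times and components of $v$.

*Proof.* Write $v_l=(m_l,r_l)$. Let $Q_{r,w}$ be the Euler transition operator with $\sqrt hZ_{m,r}$ fixed at the value $w$. Then
$$\Psi_v(x,w):=\mathbb E\big[F\mid\sqrt hZ_{v_l}=w_l,\ l\le j\big]=Q^{m_1-1}Q_{r_1,w_1}Q^{m_2-m_1-1}\cdots Q_{r_j,w_j}Q^{M-m_j}\varphi(x).$$
By the chain rule and the moment bounds, $\{\Psi_v\}$ is tame in $(x,w)$. Expand $\Psi_v$ about $w=0$ to degree $J-1$, with coefficients $c_{v,\nu}(x)$, and substitute $w_l=\sqrt hZ_{v_l}$. The remainder is $O(h^{J/2})$ in $L^2$. The projection $\prod_{\alpha\in v}(I-\mathbb E_\alpha)$ removes every monomial with a zero exponent and yields the stated expansion.

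Finally, $\partial_wQ_{r,w}|_{w=0}=D_r+O(h)$. Together with $Q^m=P_{mh}+O(h)$, this identifies $c_{v,(1,\dots,1)}$. $\square$

## Appendix B. A random binary code

**Lemma B.1.** Fix $k\ge1$ and let $N,L\to\infty$. Let $n'\ge2^L(4N)^{k-1}$ be a power of two. There are random vectors $a_1,\dots,a_N\in\mathbb F_2^{\log_2n'}$ for which
$$\Gamma_w=n'\,\mathbb P\Big(\sum_{p\in W}a_p=0\Big)$$
depends only on $w=|W|$ and has the following properties:

- $\sup_{w\ge1}\Gamma_w\le C$;
- $\Gamma_w\to0$ for $1\le w<2k$;
- $\limsup\Gamma_w\le1$ for each fixed $w\ge2k$.

*Proof.* Let $q$ be the power of two in $(2N,4N]$, and put $\eta=L^{-2/(4k-1)}$. Sample $\xi_1,\dots,\xi_N$ without replacement from $\mathbb F_q\setminus\{0\}$. The vector $a_p$ has three independent parts:

1. the BCH column $(\xi_p,\xi_p^3,\dots,\xi_p^{2k-3})\in\mathbb F_q^{k-1}$, which is empty if $k=1$;
2. $L$ independent bits, each equal to one with probability $(1+\eta)/2$;
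3. independent fair bits in the remaining places.

Then
$$\Gamma_w=b_w\big(1+(-\eta)^w\big)^L,$$
where $b_w$ is $q^{k-1}$ times the probability that $w$ of the BCH columns sum to zero. For $k=1$ we have $b_w=1$. For $k\ge2$ we need three estimates.

First, $b_w=0$ for $1\le w\le2k-2$. If the odd power sums up to $2k-3$ vanish, then squaring shows that all power sums of orders $1,\dots,2k-2$ vanish. This contradicts the invertibility of a Vandermonde matrix.

Second, let $w\ge2k-1$ and condition on all but $k-1$ of the $w$ elements. At most one set of remaining elements gives sum zero, since the symmetric difference of two such sets would violate the first estimate. Each draw has at least $q/2$ possible values, so $b_w\le2^{k-1}(k-1)!$.

Third, Weil's bound [21, Theorem 5.38] states that $|\sum_{\xi\in\mathbb F_q}(-1)^{\operatorname{Tr}f(\xi)}|\le(\deg f-1)\sqrt q$ for a polynomial $f$ of odd degree. For independent uniform elements of $\mathbb F_q$, Fourier inversion therefore bounds the analogue of $b_w$ by $1+q^{k-1}(2k/\sqrt q)^w$. For fixed $w$, such elements are distinct and nonzero with probability tending to one. Thus $\limsup b_w\le1$ for fixed $w\ge2k$.

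It remains to note that $L\eta^{2k-1}\to\infty$ and $L\eta^{2k}\to0$. The factor $(1+(-\eta)^w)^L$ therefore tends to zero for $w=2k-1$, and is at most $\exp(L\eta^{2k})=1+o(1)$ uniformly in $w\ge2k$. $\square$
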